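\documentclass[a4paper,10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ad}{\operatorname{ad}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\jb}[1]{\langle #1\rangle}

\title{\LARGE\bf Attaining the Full-Information Value by Open-Loop Control of Unknown Dynamics with a Fast Actuator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

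\begin{abstract}
We study a finite horizon optimal control problem with bounded controls and unknown deterministic dynamics. The control is produced by an actuator of dimension at least two, whose input is neither bounded nor penalized. Plant and actuator have squared exponential Gaussian process priors, centered at a controllable linear system and at an integrator. The actuator gains share an isotropic kernel, of arbitrarily small positive variance. We prove that a single sequence of open-loop inputs is asymptotically optimal for almost every realization. For costs of polynomial growth, the value of the averaged problem therefore equals the mean of the true value, before any data are collected. The proof has two parts. For an arbitrary prior and under a rank condition, open-loop inputs reproduce every sampled, history-dependent strategy that observes the Lie relations of the actuator. For the Gaussian prior, a rigidity theorem shows that such observations identify the whole model. The results are qualitative and give no bound on the size of the inputs.
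\end{abstract}

\section{Introduction}

Model-based Reinforcement Learning (RL) controls an unknown system by planning with a learned description of it. In methods such as PILCO \cite{pilco} and PETS \cite{pets}, the description is a probability distribution $\pi$ over dynamics, and planning minimizes the cost averaged over $\pi$. Following \cite{murray}, Pesare, Palladino and Falcone \cite{ppf} formulated this step as an optimal control problem in which one open-loop control serves all the dynamics. They bounded the distance between its value $V_\pi$ and the true value by the Wasserstein distance from $\pi$ to the true dynamics.

Related results cover linear quadratic problems \cite{ppflqr}, convergence of minimizers \cite{scagliotti} and sample average approximations \cite{melnikov,aronna}. These are stability results, and they connect $V_\pi$ to the true value when $\pi$ concentrates. A greedy agent, however, need not collect the data that would make it concentrate \cite{curi}. It is therefore important to know how much averaged planning loses when $\pi$ is spread out. A loss seems unavoidable, because different dynamics call for different controls, and a natural remedy is feedback \cite{bettiol}.

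In this paper we show that the loss can be zero. We include the actuator in the model and allow it to be driven arbitrarily fast. The control that reaches the plant remains bounded and is paid for in the running cost, so each realization still poses an ordinary optimal control problem with its own solution. Our main result, Theorem~\ref{thm:gp}, concerns an actuator of dimension at least two and a squared exponential prior centered at a controllable linear model, with a common isotropic kernel for the actuator gains. Informally, \emph{for such a prior, one open-loop input is nearly optimal for nearly all plants at once}. The reason is that the actuator gains depend slightly on the state of the plant. This dependence is unknown and has mean zero, yet an input can use it to identify the system and to store the result in the state of the actuator.

The closest earlier work is on ensemble controllability. Lie brackets are combined with polynomial approximation in \cite{khaneja,chen}, for systems with special algebraic structure. Agrachev, Baryshnikov and Sarychev \cite{abs} prove that generic finite driftless ensembles are controllable. They also steer infinite driftless ensembles, assuming that the brackets span a dense space of functions of the parameter; see \cite{as,jiang} for ensembles of initial states. Here the uncertainty is nonparametric, no density of brackets is assumed, the plant moves only through an unknown drift, and the goal is optimality in a fixed time.

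Several ideas are borrowed. The polynomial identity at the start of the proof is due to Razmyslov \cite{razmyslov}. Fast oscillations imitate feedback in vibrational control \cite{meerkov} and extremum seeking \cite{durr}. Storing information in the state goes back to Witsenhausen \cite{wits}, and we protect it by dithered quantization \cite{dither}. Deformations of rough Gaussian fields are recovered from quadratic variations in \cite{anderes}. Our fields are analytic, and we use their growth in the complex domain instead.

Section~\ref{sec:form} sets up the two control problems. Section~\ref{sec:main} proves a theorem for general priors and then treats Gaussian processes. Section~\ref{sec:ex} contains examples, and Section~\ref{sec:concl} discusses limitations and open questions.

\section{Problem formulation}\label{sec:form}

For vector fields $Y,Z$ we write $(\ad Y)Z=[Y,Z]$, and $e^Y$ is the time-one flow of $Y$. The $k$-jet of a map at a point is the list of its derivatives of order at most $k$ there. Throughout, $m\ge2$, $U=[-1,1]^m$, and $\sigma(a)=(\tanh a_1,\dots,\tanh a_m)$. The horizon $T$ and the initial state are fixed but arbitrary.

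\subsection{Problem A: optimal control of a known plant}

Let $f:\R^n\times U\to\R^n$ be locally Lipschitz with at most linear growth. For measurable $v:[0,T]\to U$, consider
\[
\dot x=f(x,v),\quad x(0)=x_0,\qquad
J^f[v]=\int_0^T\ell(x,v)\,dt+h(x(T)),
\]
where $\ell$ is locally Lipschitz and $h$ is continuous. The \emph{true value} is $V^f=\inf_vJ^f[v]$. For each $f$, the trajectory and its speed are bounded uniformly in $v$.

\subsection{Problem B: averaged control of an unknown plant and actuator}

Now $v=\sigma(a)$, where $a\in\R^m$ is the state of an actuator with input $u\in\R^m$:
\begin{equation}\label{eq:sys}
\dot x=f(x,\sigma(a)),\qquad
\dot a=b_0(x,a)+\sum_{i=1}^m u_i\,b_i(x,a).
\end{equation}
Here $b_0$ is locally Lipschitz, the \emph{gains} $b=(b_1,\dots,b_m)$ are smooth, and all have at most linear growth. With $z=(x,a)$, we write \eqref{eq:sys} as
\[
\dot z=g_0(z)+\sum_i u_ig_i(z),\qquad z(0)=z_0=(x_0,a_0).
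\]
Let $X$ be the set of these models $g$, with the topology of locally uniform convergence of $f$, $b_0$ and all derivatives of $b$. It is a Borel subset of a Polish space.

For a bounded measurable input $u$, put $J^g[u]=J^f[\sigma(a)]$. Given a Borel probability $\pi$ on $X$, the \emph{averaged value} is
\[
V_\pi=\inf_u\E_\pi\big[J^g[u]\big],
\]
where $u$ is a function of time alone. Whenever expected costs appear, we assume:
\begin{enumerate}
\item[$(H)$] $\sup_v|J^f[v]|$ is $\pi$-integrable.
\end{enumerate}
Since $J^g[u]\ge V^f$, we always have $V_\pi\ge\E_\pi[V^f]$. The right side is the \emph{full-information value}.

\begin{remark}\label{rem:ideal}
For the ideal actuator $\dot a=u$, the controls $\sigma(a)$ do not depend on $f$ and are dense in $L^1([0,T];U)$. In that case $V_\pi$ is the averaged value of \cite{ppf}. In general, $V_\pi$ is the limit as $R\to\infty$ of the values with the constraint $|u|\le R$.
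\end{remark}

Let $\cL$ be the space of real Lie polynomials in $g_1,\dots,g_m$. Each $Y\in\cL$ defines, for every model, a field $Y(g,z)$ tangent to the \emph{fibres} $\{x\}\times\R^m$. A point $z$ is \emph{regular} for $g$ if the 3-jets of these fields at $z$, taken in the variable $a$, exhaust the 3-jets of vector fields on $\R^m$. This is an open condition on $(g,z)$.

The \emph{Lie relations} at $z$ are
\[
\rho(g,z)=\{Y\in\cL:Y(g,z)=0\}.
\]
They do not depend on coordinates. For measurability, enumerate the iterated brackets as $Y_1,Y_2,\dots$ and encode $\rho$ by the orthogonal projections onto the kernels of the matrices $(Y_1(g,z),\dots,Y_k(g,z))$, $k\ge1$.

A \emph{strategy} consists of times $0=t_0<\dots<t_r=T$ and, on each $[t_j,t_{j+1})$, a constant input that is a Borel function of $\rho(g,z(t_0)),\dots,\rho(g,z(t_j))$. We address two questions:
\begin{enumerate}[label=(\Alph*)]
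\item Can a strategy, which observes and remembers, do better than $V_\pi$?
\item Can $V_\pi$ equal the full-information value when $\pi$ is a Gaussian process prior?
\end{enumerate}

\section{Main Results}\label{sec:main}

We begin with question (A), for an arbitrary prior.

\begin{theorem}\label{thm:general}
Let $\pi$ be a Borel probability on $X$. Consider a strategy whose trajectory consists of regular points for $\pi$-almost every $g$, and let $\mathcal C(g)$ be its cost. Then there are piecewise constant open-loop inputs $u_k$ such that $J^g[u_k]\to\mathcal C(g)$ almost surely. Under $(H)$, it follows that $V_\pi\le\E_\pi[\mathcal C]$.
\end{theorem}

\begin{proof}
The proof has five steps.

\emph{STEP 1: Razmyslov's identity.} There is a real multilinear polynomial $P$ in noncommuting variables such that, for all vector fields on an open subset of $\R^m$,
\begin{equation}\label{eq:raz}
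P(\ad Y_1,\dots,\ad Y_p)\,Y=I(Y_1,\dots,Y_p)\,Y,
\end{equation}
where the scalar $I$ is a nonzero multilinear form, with constant coefficients, in the 2-jets of the $Y_j$. We prove this version of the result of \cite{razmyslov} for completeness.

Put $D=m^2+2m$. Call a multilinear polynomial \emph{balanced} if its variables split into blocks of size $D$ and it is alternating in each block. For balanced $P$, expand the left side of \eqref{eq:raz} in coordinates. Each monomial contains $p$ derivatives in total. By alternation, the fields of one block contribute $D$ distinct jet coordinates. Only $m$ jet coordinates have order zero and only $m^2$ have order one, so a block uses at least $m^2+2m=D$ derivatives. Hence each block uses exactly $D$, no order exceeds two, and no derivative falls on $Y$. The operator is thus multiplication by a matrix $M$ that is multilinear in the 2-jets.

We next find a balanced $P$ with $M\ne0$. The fields $\partial_i$, $a_j\partial_i$ and $a_j\sum_la_l\partial_l$ span over $\C$ a copy of $\mathfrak{sl}_{m+1}(\C)$, of dimension $D$. So it suffices that $P$ does not vanish in the adjoint representation of $\mathfrak k=\mathfrak{su}(m+1)$. Let $E=(E_1,\dots,E_D)$ be a basis of $\mathfrak k$, orthonormal for $(Y,Y')=-\operatorname{tr}(\ad Y\ad Y')$. Polynomials are evaluated on $\mathfrak k$ through $\ad$.

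Choose linear forms $\lambda_i$ on $\operatorname{End}\mathfrak k$ with $\lambda_i(\ad E_j)=\delta_{ij}$. Each map $S\mapsto\lambda_i(S)\,\mathrm{Id}$ is a sum of maps $S\mapsto S'SS''$. By Burnside's theorem, $S'$ and $S''$ are polynomials in the $\ad E_j$. Expand accordingly the identity
\[
\sum_\tau\operatorname{sgn}(\tau)\prod_i\lambda_i(\ad E_{\tau(i)})\,\mathrm{Id}=\mathrm{Id},
\]
where $\tau$ runs over the permutations of $\{1,\dots,D\}$. Some term gives a multilinear polynomial $Q(Z_1,\dots,Z_D;W_1,\dots,W_r)$, alternating in the $Z_i$, with $Q(E;W)\ne0$ for some tuple $W$ of basis vectors. Let $Q^*$ be $Q$ with its monomials reversed. The $\ad E_j$ are skew, so the value of $Q^*$ is, up to a fixed sign, the transpose of that of $Q$. Summing over all tuples of basis vectors, we get
\begin{equation}\label{eq:pos}
\sum_WQ(E;W)\,Q^*(E;W)\ne0 .
\end{equation}

If a multilinear polynomial $G$ is alternating in $Z_1,\dots,Z_D$, then on $\mathfrak k$
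\[
\sum_lG(Z_1,\dots,[Y,[Y',Z_l]],\dots,Z_D)=-(Y,Y')\,G(Z_1,\dots,Z_D).
\]
The left side is again a multilinear polynomial, alternating in the $Z_i$. We may therefore multiply by inner products of new variables. Start from $Q(Z;W)Q^*(Z';W')$. For each $j$, complete $Y_1=W_j$ and $Y'_1=W'_j$ to two blocks of size $D$, multiply by $\prod_{l\ge2}(Y_l,Y'_l)$, and alternate in both blocks. The result is balanced. With every block set equal to $E$, its value is $((D-1)!)^r$ times \eqref{eq:pos}. Hence $M\ne0$.

The values of $M$ span a space of real matrices that is invariant under conjugation. If they are all scalar, we are done. Otherwise this space contains $\mathfrak{sl}_m(\R)$, and products of two values span all matrices. Substituting such products, in disjoint variables, into a nonvanishing multilinear central polynomial for $m\times m$ matrices \cite{formanek} gives \eqref{eq:raz}.

\emph{STEP 2: Invariants as feedback coefficients.} Apply \eqref{eq:raz} in each fibre. Let $\cI$ be the algebra of functions of $(g,z)$ generated by $1$ and the $I(Y_1,\dots,Y_p)$ with $Y_j\in\cL$. We call its elements \emph{invariants}, since by \eqref{eq:raz} they are preserved by changes of coordinates in the fibre. Let $\iota(g,z)\in\R^{\mathbb N}$ list the generators in which all $Y_j$ are iterated brackets.

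For $H\in\cI$ and $Y\in\cL$, the product $HY$ is given by a Lie polynomial, the same for all $g$. The derivative $YH$ belongs to $\cI$, because commuting \eqref{eq:raz} with $\ad Y$ gives
\[
YI(Y_1,\dots,Y_p)=\sum_jI(Y_1,\dots,[Y,Y_j],\dots,Y_p).
\]

At a regular point, the differentials $d_aH$, $H\in\cI$, span the cotangent space of the fibre. Indeed, the span of the $d_aI$ over all 3-jets is $GL_m$-invariant. It is nonzero, since $I$ is nonconstant for suitable compactly supported fields. At a regular point, therefore, $Y=0$ if and only if $YH=0$ for all $H\in\cI$. Thus
\begin{equation}\label{eq:rho}
\text{on regular points, $\rho$ is a Borel function of $\iota$.}
\end{equation}

Until the end of the proof, we append the accumulated running cost to $x$ as an extra coordinate. A \emph{configuration} $\xi$ is a Borel assignment of a state to each model. It is regular if $\xi(g)$ is almost surely regular for $g$. We write $H(\xi)$ for the random variable $H(g,\xi(g))$.

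Let $R_t(\xi)$ be the set of limits in probability of configurations obtained from $\xi$ by piecewise constant open-loop inputs whose durations tend to $t$. This set is closed. If $\eta\in R_t(\xi)$, then $R_s(\eta)\subset R_{t+s}(\xi)$, because the flow of a fixed input is continuous. To prove approximation in probability, we may condition on events of probability close to one. By Lusin's theorem, we may then assume that $g$ ranges over a compact set on which given random variables are continuous.

Call a field \emph{admissible} if it is a finite sum $Z=\sum_j\psi_j(H)Y_j$, where $H$ is a finite vector of invariants, the $\psi_j$ are smooth and $Y_j\in\cL$. We claim that
\begin{equation}\label{eq:adm}
e^Z\xi\in R_0(\xi)\quad\text{whenever $Z$ is admissible and $e^Z\xi$ is almost surely defined.}
\end{equation}
For $Z\in\cL$, the usual commutator formulas give compositions of flows of the $\pm g_i$, with times independent of $g$, that equal $\mathrm{id}+Z/k+o(1/k)$ locally uniformly. Their $k$-th iterates converge to $e^Z$ wherever it is defined. Running them fast enough makes the drift negligible. For general $Z$, approximate the $\psi_j$ locally uniformly by polynomials. The resulting fields are given by Lie polynomials and converge locally uniformly to $Z$ for every $g$. This proves \eqref{eq:adm}.

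\emph{STEP 3: Different moves for different models.} Let $Y_1,\dots,Y_q\in\cL$, and let $c\in\R^q$ be a Borel function of $\iota(\xi)$. Suppose that $\eta=\exp(\sum_lc_lY_l)\xi$ is almost surely defined, with $c$ frozen during the flow. We claim that
\begin{equation}\label{eq:move}
\eta\in R_0(\xi)\quad\text{if $\xi$ and $\eta$ are regular.}
\end{equation}
The difficulty is that models needing different moves may take the same values of $\iota$ along the way. We move one class of models at a time, while the others are parked out of its path.

By approximation and conditioning, assume that $g$ ranges over disjoint compact sets $K_1,\dots,K_L$, that $\xi$ is continuous, and that $\sum_lc_lY_l$ is a fixed $Z_j\in\cL$ on $K_j$. We may also assume that the images of the $K_j$ under $\iota(\xi)$ are disjoint. By compactness, a finite vector $H(\xi)$ of invariants already separates them.

Since $m\ge2$, there are invariants $F=(F_1,F_2)$ and fields $Y'_1,Y'_2\in\cL$ such that the matrix $(Y'_kF_l)$ is almost surely invertible at both $\xi$ and $\eta$. To see this, take linear combinations from finite spanning families. For each $g$, the two determinants are nonzero polynomials in the coefficients, so Fubini's theorem applies. After shrinking the $K_j$, Cramer's rule gives admissible fields $T_1,T_2$ with $T_kF_l=\delta_{kl}$ on uniform neighborhoods of $\xi$ and $\eta$.

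Let $\vartheta$ be smooth, odd, 1-periodic and positive on $(0,1/2)$. For small $\delta>0$ and $p\in\R^2$, put
\[
S_p=-\sum_{k=1}^2\vartheta\Big(\frac{F_k-p_k}{\delta}\Big)T_k .
\]
Along a trajectory of $S_p$ starting near $\xi$ or $\eta$, each $F_k$ is monotone and changes by at most $\delta/2$. The trajectory thus has length $O(\delta)$. Unless some $F_k-p_k$ starts in $\delta(\Z+1/2)$, it converges to a point where $F\in p+\delta\Z^2$. We call this \emph{parking} on that lattice.

Give class $K_j$ two lattices $\Lambda_j,\Lambda'_j$ and the following itinerary: park on $\Lambda_j$, follow $Z_j$ for unit time, and park on $\Lambda'_j$. The itinerary ends within $O(\delta)$ of $\eta$. For each $g$, its image under $F$ is a compact rectifiable plane curve, which has zero area and does not depend on the lattices of the other classes. By Fubini's theorem, we can choose the $2L$ offsets so that, almost surely, both parkings succeed and this curve misses all lattices of the other classes.

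It remains to carry out the itineraries using \eqref{eq:adm}. The first parkings are done together, by multiplying each parking field by a cutoff in $H$ that selects its class. Then treat $j=1,\dots,L$ in turn. Multiply the two remaining fields of class $j$ by $\chi(F)$, where $0\le\chi\le1$ vanishes on the lattices of the other classes and equals one outside their $r$-neighborhood. The other classes do not move, and class $j$ follows its itinerary with probability tending to one as $r\to0$. Since $R_0(\xi)$ is closed, we may pass to the limit in $r$, in the parking times, and finally in $\delta$. This proves \eqref{eq:move}.

\emph{STEP 4: Memory.} Let $\mu$ be a random variable with values in $\R^{\mathbb N}$, thought of as a record. Say that $(\xi,\mu)$ is \emph{attainable at time $t$} if it is a limit in probability of pairs $(\xi_k,\mu_k)$ such that
\begin{itemize}
\item $\xi_k$ is reached from $z_0$ by a piecewise constant open-loop input of duration $t_k\to t$;
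\item $\mu_k$ is a Borel function of $\iota(\xi_k)$.
\end{itemize}
Attainability passes to limits in $(t,\xi,\mu)$, even if the approximating pairs are attainable only conditionally on events whose probability tends to one. Moreover,
\begin{equation}\label{eq:read}
\text{in an attainable pair, $\mu$ can be replaced by any Borel function of $(\mu,\iota(\xi))$.}
\end{equation}
This holds because $\iota$ is continuous and Borel functions are limits in measure of continuous ones.

\emph{Claim.} Let $(\xi,\mu)$ be attainable at time $t$, and let $\bar u\in\R^m$ be a Borel function of $\mu$. Suppose that the trajectory $z(\cdot)$ from $\xi$ with constant input $\bar u$ is almost surely regular on $[0,\tau]$. Then $(z(\tau),\mu)$ is attainable at time $t+\tau$.

Include $\bar u$ among the coordinates of $\mu$. By approximation, assume that $\xi$ is reached exactly and that $\mu$ is a finite-valued function of $\iota(\xi)$. Encode $\mu$ by a label $\lambda\in\{1,\dots,L\}$. Condition so that the pairs $(g,z(s))$, $0\le s\le\tau$, form a compact set $\Gamma$ of regular points, near which the Lipschitz constants of $g_0$ are uniformly bounded.

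Take finitely many invariants whose fibre differentials span on $\Gamma$, and let $F$ be a linear combination of them. For fixed $g$, the coefficients for which $d_aF$ vanishes somewhere on the trajectory form a Lipschitz one-parameter union of subspaces of codimension $m\ge2$. This is a null set. By Fubini's theorem and further conditioning, we may assume that $d_aF\ne0$ on $\Gamma$. Choose $Y_1,\dots,Y_q\in\cL$ spanning the fibre directions on $\Gamma$. On a tube of regular points around $\Gamma$, the functions
\[
\gamma_l=\frac{Y_lF}{\sum_i(Y_iF)^2}
\]
are bounded and satisfy $\sum_l\gamma_lY_lF=1$.

We store $\lambda$ in the fractional part of $F/\delta$ and refresh it often. Put $\Delta=\tau/k$ and $\delta=N\Delta$, with $N\ge1$ to be fixed. Let $\omega_0,\dots,\omega_{k-1}$ be independent and uniform on $[0,1]$, and independent of $g$. Starting from $\zeta_0=\xi$, define $s_j\in[-\delta/2,\delta/2)$ and $\zeta_{j+1}$ by
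\begin{gather*}
F(\zeta_j)+s_j\in\delta\,(\Z+\omega_j+\lambda/L),\\
\zeta_{j+1}=e^{\Delta g_0}\exp\Big(s_j\sum_l\gamma_l(\zeta_j)Y_l+\Delta\sum_i\bar u_ig_i\Big)\zeta_j .
\end{gather*}
Stop if the sequence leaves the tube of half the radius. Until then, for small $\delta$,
\begin{gather}
|F(\zeta_{j+1})-F(\zeta_j)-s_j|\le C(\Delta+\delta^2),\label{eq:decode}\\
\zeta_{j+1}=\zeta_j+\Delta\Big(g_0+\sum_i\bar u_ig_i\Big)(\zeta_j)+s_j\sum_l(\gamma_lY_l)(\zeta_j)+O(\delta^2),\label{eq:euler}
\end{gather}
where $C\ge1$ does not depend on $N$ or $k$. Fix $N=8CL$. For large $k$, the bound in \eqref{eq:decode} is at most $\delta/(4L)$. Given $\omega_j$, rounding $F(\zeta_{j+1})$ then recovers $\lambda$, and it still does after a small perturbation of $\zeta_{j+1}$.

Given $g$ and $\omega_0,\dots,\omega_{j-1}$, the variable $s_j$ is uniform on $[-\delta/2,\delta/2)$. The terms containing $s_j$ in \eqref{eq:euler} therefore sum to a martingale of variance $O(k\delta^2)=O(1/k)$. The remainders also sum to $O(1/k)$. Doob's inequality and Gronwall's lemma give
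\[
\max_j|\zeta_j-z(j\Delta)|\to0\quad\text{in probability, jointly in $(g,\omega)$.}
\]
In particular, the probability of stopping tends to zero. By Fubini's theorem, we can fix a deterministic $\omega$ for each $k$ so that both conclusions hold in $\pi$-probability.

Condition on not stopping. Then $\lambda$, and with it every coefficient of the $j$-th move, is a Borel function of $\iota(\zeta_j)$. By \eqref{eq:move}, followed by the zero input for time $\Delta$, we have $\zeta_{j+1}\in R_\Delta(\zeta_j)$. Hence $\zeta_k\in R_\tau(\xi)$. Since decoding is stable, $(\zeta_k,\mu)$ is conditionally attainable at time $t+\tau$. Letting $k\to\infty$ proves the Claim.

\emph{STEP 5: Conclusion.} The pair $(z_0,0)$ is attainable at time $0$. At each sampling time of the strategy, add the current Lie relations to the record by \eqref{eq:rho} and \eqref{eq:read}, and apply the Claim up to the next sampling time. The final state of the strategy, including its running cost, is thus a limit in probability of states reached by open-loop inputs whose durations tend to $T$. Truncate or extend these inputs to $[0,T]$. This does not affect the limit of the cost, since the speed of the plant and the running cost are bounded independently of the input. A subsequence converges almost surely, and $(H)$ allows us to take expectations.
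\end{proof}

The \emph{Bayes-optimal value} is the infimum of the expected cost over the sampled strategies that observe the states $z(t_0),\dots,z(t_j)$ instead of the Lie relations. Such strategies may explore and update a posterior in any way.

\begin{corollary}\label{cor:bayes}
Assume $(H)$. Suppose that there is a Borel map $\Psi$ such that, for $\pi$-almost every $g$, every $z$ is regular and $z=\Psi(\rho(g,z))$. Then $V_\pi$ equals the Bayes-optimal value.
\end{corollary}

\begin{proof}
Theorem~\ref{thm:general} gives one inequality. For the other, piecewise constant open-loop inputs are strategies, and by dominated convergence they suffice to compute $V_\pi$.
\end{proof}

Section~\ref{sec:ex} gives an actuator for which the hypothesis on $\rho$ holds with every prior on the plant.

\subsection{A case study: Gaussian process priors}

We now turn to question (B). Let $\pi_0$ be the law of the model
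\[
f(x,v)=Ax+Bv+\tilde f(x,v),\qquad b_i=e_i+\tilde b_i\quad(1\le i\le m),
\]
where $e_i$ is the standard basis of $\R^m$. The scalar components of $\tilde f,b_0,\tilde b_1,\dots,\tilde b_m$ are independent centered Gaussian processes on $\R^{n+m}$ with squared exponential kernels. The variances and length scales of $\tilde f$ and $b_0$ are arbitrary, and $b_0=0$ is allowed. The components of $\tilde b_1,\dots,\tilde b_m$ have the common kernel
\[
\eps^2\exp(-\kappa|z-z'|^2/2),\qquad \eps,\kappa>0 .
\]

\begin{theorem}\label{thm:gp}
Let $m\ge2$ and let $(A,B)$ be controllable. There is a sequence of piecewise constant open-loop inputs $u_k$ such that
\[
J^g[u_k]\to V^f\qquad\text{for $\pi_0$-almost every $g$.}
\]
Consequently, every probability $\pi\ll\pi_0$ satisfying $(H)$ has
\[
V_\pi=\E_\pi[V^f],
\]
and every $\delta$-minimizer $u$ of Problem B has expected regret $\E_\pi[J^g[u]-V^f]\le\delta$.
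\end{theorem}

If $\ell$ and $h$ have polynomial growth, then $(H)$ holds for $\pi_0$. This follows from Gronwall's lemma, because $\sup_{\R^n\times U}(|\tilde f(x,v)|-|x|)$ has Gaussian tails. It then holds for every posterior with a bounded likelihood, such as one obtained from finitely many measurements with Gaussian noise.

Corollary~\ref{cor:bayes} is not enough here, since the coupling between plant and actuator is itself unknown. Lie relations describe the actuator only up to a nonlinear change of coordinates. The next result removes this ambiguity. The value of $\kappa$ affects only constants in the proofs, and we take $\kappa=1$.

\begin{proposition}[Rigidity of Gaussian vector fields]\label{prop:rigid}
Let $\beta=(\beta_1,\dots,\beta_m)$ have the law of $b(x,\cdot)$ for a fixed $x$. There is a Borel set $\cT$ of full measure with the following properties. Every point of $\R^m$ is regular for every $\beta\in\cT$. If $\beta,\beta'\in\cT$ have the same Lie relations at $p$ and $p'$ respectively, then $\beta(p+\cdot)=\beta'(p'+\cdot)$.
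\end{proposition}

\begin{proof}
\emph{STEP 1: Degenerate jets.} Let $\cZ$ be the set of complex $r$-jets of tuples $\beta$ whose brackets of length at most $r-2$ fail to span all 3-jets. It is an algebraic cone. For large $r$, its complex codimension is at least $m+1$.

Indeed, the vanishing of both $\beta_1$ and $\beta_2$ at the base point has codimension $2m$. Otherwise suppose $\beta_1\ne0$, fix its jet, and choose coordinates with $\beta_1=\partial_1$. The 3-jets of
\[
(\ad\beta_1)^{4j}\beta_2=\partial_1^{4j}\beta_2,\qquad 0\le j\le k,\quad 4k+3\le r,
\]
consist of disjoint sets of jet coordinates of $\beta_2$. If $d_3$ is the dimension of the space of 3-jets, their failure to span has codimension $k+2-d_3$, which tends to infinity with $k$. Fix a suitable $r$.

Outside $\cZ$, some invariant $I(Y_1,\dots,Y_p)$ formed from these brackets is nonzero. Taking powers, we obtain invariants $H_1,\dots,H_q$ that are homogeneous polynomials of a common degree $d\ge1$ in the $r$-jet $j$ and have no common zero outside $\cZ$. The \L ojasiewicz inequality on the unit sphere gives $c,\nu>0$ such that
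\begin{equation}\label{eq:loj}
\max_l|H_l(j)|\ge c\,|j|^{d-\nu}\dist(j,\cZ)^\nu .
\end{equation}

\emph{STEP 2: Typical samples.} A scalar process with kernel $e^{-|a-a'|^2/2}$ has the entire extension
\[
\phi(w)=e^{-w\cdot w/2}\sum_\alpha G_\alpha\frac{w^\alpha}{\sqrt{\alpha!}},
\]
with independent standard normal $G_\alpha$. Write $w=a+iy$ and $\jb w=2+|w|$. Constants $C$ may now depend on the sample. We show that, almost surely:
\begin{enumerate}[label=(T\arabic*),leftmargin=3.5em]
\item $|\partial^\alpha\beta(w)|\le\jb w^{C_\alpha}e^{|y|^2}$ for every $\alpha$;
\item the $r$-jet of $\beta$ avoids $\cZ$ at every point of $\C^m$;
\item $\max_l|H_l(\beta,w)|\ge\jb w^{-C}e^{d|y|^2}$ whenever $|y|\ge C$;
\item $\beta_i(R\,\cdot)\to e_i$ weakly in $L^2_{\rm loc}(\R^m)$ as $R\to\infty$.
\end{enumerate}

Property (T4) is the ergodic theorem. Since $\E|\phi(w)|^2=e^{2|y|^2}$, the integral of $\jb w^{-2m-1}e^{-2|y|^2}|\beta(w)|^2$ over $\C^m$ is almost surely finite. Cauchy estimates on balls of radius $1/\jb w$ give (T1).

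For (T2) we use Bulinskaya's lemma \cite{azais}: a smooth nondegenerate Gaussian field on a $k$-dimensional domain almost surely avoids a given submanifold of codimension greater than $k$. The same then holds for an algebraic set. The spectral density of $\phi$ is positive, and for $w\ne\bar w$ the functions $s^\alpha e^{is\cdot w}$, $s^\alpha e^{is\cdot\bar w}$ of $s\in\R^m$ are linearly independent. So the real and imaginary parts of the jet are jointly nondegenerate at nonreal points. Similarly, the real jet is nondegenerate at real points. In the first case the domain has real dimension $2m$ and $\cZ$ has real codimension at least $2m+2$. In the second case the numbers are $m$ and $m+1$. This proves (T2).

For (T3), put $\psi_w(\zeta)=e^{-|y|^2+2iy\cdot\zeta}\phi(w+\zeta)$. With $\zeta^2=\zeta\cdot\zeta$, direct computation gives
\[
\E\,\psi_w(\zeta)\overline{\psi_w(\zeta')}=e^{-(\zeta-\bar\zeta')^2/2},\qquad
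\E\,\psi_w(\zeta)\psi_w(\zeta')=e^{-2|y|^2+2iy\cdot(\zeta+\zeta')-(\zeta-\zeta')^2/2}.
\]
The second expression tends to zero locally uniformly as $|y|\to\infty$. Hence the $r$-jet of $\psi_w$ at $0$ has a uniformly bounded density for $|y|\ge y_0$, if $y_0$ is large. Multiplication by $e^{-2iy\cdot\zeta}$ acts on jets with determinant one. So the normalized jet
\[
\hat\jmath(w)=e^{-|y|^2}j^r\beta(w)
\]
also has a uniformly bounded density there.

For $\delta\le1\le R$, the $\delta$-neighborhood of $\cZ$ meets the ball of radius $R$ in a set of volume at most $C\delta^{2m+2}R^C$ \cite{wongkew}. Thus $\dist(j,\cZ)^{-2m-1}(1+|j|)^{-C}$ is Lebesgue integrable for large $C$. Evaluate it at $\hat\jmath(w)$, take expectations, and integrate against $\jb w^{-2m-1}$. Using (T1), we find that almost surely, for some $C$,
\[
\int_{|y|\ge y_0}\jb w^{-C}\dist(\hat\jmath(w),\cZ)^{-2m-1}\,dw<\infty .
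\]
Suppose that $|y|\ge y_0+1$ and $\dist(\hat\jmath(w),\cZ)\le\delta\le1$. By (T1), the distance is at most $2\delta$ on a ball of radius $\delta\jb w^{-C}$. This ball contributes at least $\delta^{-1}\jb w^{-C'}$ to the integral. After enlarging $C$, we obtain
\[
\jb w^{-C}\le\dist(\hat\jmath(w),\cZ)\le|\hat\jmath(w)|\le\jb w^C,
\]
and \eqref{eq:loj} gives (T3).

Let $\cT$ be a Borel set of full measure on which (T1)--(T4) hold. Regularity follows from (T2).

\emph{STEP 3: Every conjugacy is a translation.} Properties (T1)--(T4) survive real translations, so take $p=p'=0$. Nagano's theorem states that two analytic bracket generating tuples with the same Lie relations at given points are locally analytically conjugate \cite{sussmann}. Let $\Phi$ be the conjugacy, with $\Phi(0)=0$. Let $B_R\subset\C^m$ be the largest ball centered at $0$ to which it extends holomorphically. On $B_R$, for all brackets $Y$ and all $l$,
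\begin{equation}\label{eq:conj}
D\Phi(w)\,Y(\beta,w)=Y(\beta',\Phi(w)),\qquad H_l(\beta,w)=H_l(\beta',\Phi(w)).
\end{equation}
Property (T1) for $\beta$ and property (T3) for $\beta'$ yield
\begin{equation}\label{eq:im}
|\im\Phi(w)|^2\le|\im w|^2+C\log\jb w+C\log\jb{\Phi(w)} .
\end{equation}
Let $M(s)=\max_{|w|\le s}\jb{\Phi(w)}$. On each complex line through $0$, the Schwarz formula recovers $\Phi$ from $\im\Phi$. Estimating the $L^1$ norm of its kernel gives
\begin{equation}\label{eq:schwarz}
M(s)\le C\log\Big(\frac{2s'}{s'-s}\Big)\Big(1+s'+\sqrt{\log M(s')}\Big),\qquad 0<s<s'<R .
\end{equation}

Suppose that $R<\infty$. By (T2), finitely many brackets of $\beta$ span $\C^m$ on $\overline{B_R}$. Then \eqref{eq:conj}, (T1) and \eqref{eq:im} give $|D\Phi|\le\jb\Phi^C$ on $B_R$, and so $M'\le M^C$ almost everywhere. If $M$ were unbounded, for each $s$ we could choose $s'$ with $M(s')=2M(s)$. Then $s'-s\ge(2M(s))^{-C}$, and \eqref{eq:schwarz} would give $M(s)\le C(\log M(s))^{3/2}$, a contradiction. So $\Phi$ is bounded.

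Take $w_0\in\partial B_R$ and brackets $Y_1,\dots,Y_m$ forming a frame for $\beta$ at $w_0$. Fix $w\in B_R$ close to $w_0$. For small $t\in\C^m$,
\[
\Phi\Big(e^{\sum t_jY_j(\beta,\cdot)}w\Big)=e^{\sum t_jY_j(\beta',\cdot)}\Phi(w).
\]
Since $\Phi$ is bounded, the right side is defined for $t$ in a ball independent of $w$. This formula therefore extends $\Phi$ to a ball around $w_0$. The extensions at different boundary points agree on overlaps by the identity theorem. This contradicts the maximality of $R$, so $R=\infty$.

There are arbitrarily large $s$ with $M(s+1/M(s))\le2M(s)$. Otherwise the iteration $s\mapsto s+1/M(s)$, started far enough out, would converge while $M$ tends to infinity. For such large $s$, \eqref{eq:schwarz} forces $M(s)\le s^{3/2}$. By Cauchy's estimates, $\Phi$ is linear. Finally, applying (T4) to $\beta'_i\circ\Phi=\Phi\beta_i$ gives $\Phi e_i=e_i$ for all $i$, so $\beta'=\beta$.
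\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gp}]
\emph{STEP 1: Typical models.} Call the fibre over $x$ \emph{typical} if $b(x,\cdot)\in\cT$. Let $\phi$ now be the first component of $\tilde b_1$. There is a Borel set $X_0$ of full $\pi_0$-measure on which the following hold.
\begin{enumerate}[label=(G\arabic*),leftmargin=3.5em]
\item The functions $f,b_0,b$ are analytic on $\R^{n+m}$, and $\tilde f$ grows sublinearly.
\item The fibre over $x_0$ and the fibres over almost all $x$ are typical.
\item The nonregular points form an analytic set of codimension at least two.
\item The vectors $(\ad g_0)^kg_i(z_0)$, with $k\ge0$ and $1\le i\le m$, span $\R^{n+m}$.
\item For all $z,z'$, the mean of $\phi(x,a+e)\phi(x',a'+e)$ over $|e|\le R$ tends to $\eps^2e^{-|z-z'|^2/2}$ as $R\to\infty$.
\end{enumerate}
Property (G1) is standard, and (G2) follows from Fubini's theorem. By Bulinskaya's lemma and Fubini's theorem, almost surely almost every line misses the nonregular set. This analytic set therefore has no stratum of codimension less than two, which is (G3).

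For the mean model and $k\ge1$, the vector $(\ad g_0)^kg_i(z_0)$ is a nonzero multiple of $(A^{k-1}Be_i,0)$. So (G4) holds for that model. A determinant witnessing this is a polynomial in a Gaussian jet and is nonzero at its mean, hence almost surely nonzero.

The ergodic theorem gives (G5) for rational $z,z'$. Applied to local suprema of $|\phi|^2+|\nabla\phi|^2$, it also shows that the means are locally equi-Lipschitz in $(z,z')$. This gives (G5) for all $z,z'$.

We will use the following perturbation. Fix $g\in X_0$ and a piecewise constant input $u$ of any duration. Precede $u$ by a short input made of $k$ constant pieces of equal length. By (G4), the linearization along the drift trajectory is controllable on every initial interval. For large $k$, the endpoint of the prefix is therefore a submersive function of its $k$ values near zero. By (G2) and (G3), the initial points from which $u$ meets a nonregular point, or ends in an atypical fibre, form a null set. A short, small prefix stays among the regular points near $z_0$. Hence:
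\begin{enumerate}[leftmargin=3.5em]
\item[(P)] for almost every sufficiently small choice of the prefix values, the whole trajectory is regular and ends in a typical fibre.
\end{enumerate}

\emph{STEP 2: Identification.} Let $\Theta(g)\in\R^{\mathbb N}$ list the values at $z_0$ of the coordinates of $\iota$ and of all their iterated Lie derivatives along $g_0,\dots,g_m$. We claim that $\Theta$ is injective on $X_0$.

Suppose that $\Theta(g)=\Theta(g')$. For a piecewise constant input $u$, let $z_u=(x_u,a_u)$ and $z'_u=(x'_u,a'_u)$ be the two endpoints. Each coordinate of $\iota(g,z_u)$ is analytic in the lengths of the pieces, and its Taylor coefficients at zero are determined by $\Theta(g)$. Thus $\iota(g,z_u)=\iota(g',z'_u)$. If both endpoints lie in typical fibres, \eqref{eq:rho} and Proposition~\ref{prop:rigid} give
\[
b(x_u,a_u+\cdot)=b'(x'_u,a'_u+\cdot).
\]
By (P), applied to both models, and by continuity, this holds for every $u$, including the empty input.

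Now apply (G5) to both models. For any two inputs $u,w$ and every $e\in\R^m$,
\[
|x_u-x_w|^2+|a_u-a_w+e|^2=|x'_u-x'_w|^2+|a'_u-a'_w+e|^2 .
\]
Comparing the terms linear in $e$, with $w$ empty, gives $a_u=a'_u$. Then $|x_u-x_w|=|x'_u-x'_w|$ for all $u,w$. So $x'_u=\varphi(x_u)$, where $\varphi(x)=x_0+Q(x-x_0)$ for some orthogonal matrix $Q$. Appending constant inputs and differentiating in time, we get
\[
f'(\varphi(x),v)=Qf(x,v),\qquad b'_i(\varphi(x),a)=b_i(x,a)\quad(0\le i\le m)
\]
for reachable $(x,a)$ and $v=\sigma(a)$. The reachable set has nonempty interior, so by analyticity these identities hold on all of $\R^{n+m}$. Comparing linear growth gives $AQ=QA$ and $QB=B$. Thus $Q$ fixes the columns of every $A^kB$, and controllability gives $Q=\mathrm{Id}$. Hence $g=g'$. By the Lusin--Souslin theorem, $g$ is a Borel function of $\Theta(g)$ on $X_0$.

\emph{STEP 3: The pair $(z_0,\Theta)$ is attainable at time zero.} Let $\theta(g,z)$ be Borel in $g$ and smooth in $z$. Call it \emph{readable} if, for every prior on $X_0$ and every attainable pair $(\xi,\mu)$ with $\xi$ regular, the pair $(\xi,(\mu,\theta(\xi)))$ is attainable at the same time. By \eqref{eq:read}, the readable functions form a vector space containing $\cI$.

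Let $\theta$ be readable and fix $\bar u\in\R^m$. The trajectory from $\xi$ with input $\bar u$ is regular on $[0,\tau]$ with probability tending to one as $\tau\to0$. Condition on this event. Record $\theta(\xi)$, apply the Claim from the proof of Theorem~\ref{thm:general}, and record $\theta(z(\tau))$. By \eqref{eq:read}, we may keep just $\mu$ and the quotient $(\theta(z(\tau))-\theta(\xi))/\tau$. Letting $\tau\to0$ shows that $(g_0+\sum_i\bar u_ig_i)\theta$ is readable.

By linearity and induction, all iterated Lie derivatives of invariants are readable. Finitely many can be recorded one after another, and a limit in $\R^{\mathbb N}$ gives the assertion.

\emph{STEP 4: Optimal control of the identified model.} Fix $g\in X_0$ and $\delta>0$. We first find a piecewise constant input with a regular trajectory and cost less than $V^f+\delta$.

Choose a continuous $v^*:[0,T]\to(-1,1)^m$ with $J^f[v^*]<V^f+\delta/2$. For $j=0,\dots,k-1$, reset $a$ approximately to $\sigma^{-1}(v^*(jT/k))$, and then apply $u=0$ for time $T/k$. Before each reset, use (P) to place the current state in a typical fibre, changing the earlier trajectory as little as desired. Chow's theorem in that fibre shows that the reset can be made arbitrarily fast and accurate. The plant stays in a fixed bounded set, and $a$ changes by $O(1/k)$ between resets. So $\sigma(a)\to v^*$ in $L^1$ as $k\to\infty$, and the costs converge. A last use of (P), followed by truncation to $[0,T]$, gives the required input.

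Both requirements on the input are open. We may thus take it from the countable family with rational values and switching times in $T\mathbb Q$. Let $u^g$ be the first suitable member of this family. It depends measurably on $g$, so by STEP 2 it is a Borel function of $\Theta(g)$. Outside an event of small probability it takes finitely many values, which share a partition of $[0,T]$.

Start from the attainable pair $(z_0,\Theta)$ and apply the Claim on each interval of this partition. As in the last step of the proof of Theorem~\ref{thm:general}, we obtain one open-loop input $u$ on $[0,T]$ with
\[
\pi_0\big(J^g[u]>V^f+2\delta\big)<\delta .
\]
Take $\delta=2^{-k}$ and recall that $J^g[u]\ge V^f$. The Borel--Cantelli lemma gives almost sure convergence. For $\pi\ll\pi_0$ satisfying $(H)$, dominated convergence gives $V_\pi=\E_\pi[V^f]$, and the regret bound follows.
\end{proof}

\section{Examples}\label{sec:ex}

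We give two examples that can be checked by hand. The first illustrates Corollary~\ref{cor:bayes}. The second shows that two hypotheses of Theorem~\ref{thm:gp} cannot simply be dropped.

\subsection{Example 1}

Let $Z_1,\dots,Z_r$ be the following list of bounded fields:
\begin{itemize}
\item two copies of $e_i\prod_{l\ge2}(\arctan a_l)^{\alpha_l}$, for each $i$ and each $|\alpha|\le3$;
\item the field $e_1\arctan z_k$, for each coordinate $z_k$ other than $a_1$.
\end{itemize}
Choose rationally independent frequencies $\omega_j>0$ and any $\eps>0$. Put
\[
b_0=0,\qquad b_i=e_i\ \ (i<m),\qquad b_m=e_m+\eps\sum_j\cos(\omega_ja_1)Z_j .
\]
Polynomials in $\ad b_1$ applied to $b_m$ isolate $e_m$, $\cos(\omega_ja_1)Z_j$ and $\sin(\omega_ja_1)Z_j$. Sines and cosines at two frequencies span the 3-jets in $a_1$, so every point is regular.

The Lie relations give the components of these fields in the frame $e_1,\dots,e_m$, and hence the vectors $e^{i\omega_ja_1}Z_j(z)$. The two copies of $e_1$ determine $a_1$, and the second group of fields then determines the other coordinates. So Corollary~\ref{cor:bayes} applies to every prior on the plant that satisfies $(H)$. With this arbitrarily small perturbation of the ideal actuator, open-loop planning has the Bayes-optimal value.

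\subsection{Example 2}

Take $x_0=0$, $\ell=0$, $h(x)=x_1$ and $b_0=0$, and let every component of $\tilde f$ have positive variance. The plants $f^\pm(x,v)=(\pm v_1,0,\dots,0)$ both have value $-T$, and their costs under a common control sum to zero. Every control thus has regret at least $T$ for one of them. Its regret is at least $T/2$ for all plants within $1/4$ of that one on $\{|x|\le2T\}\times U$. Both neighborhoods have positive probability; let $p$ be the smaller one.

For $\eps=0$, which by Remark~\ref{rem:ideal} is the problem of \cite{ppf}, we obtain
\[
V_{\pi_0}\ge\E_{\pi_0}[V^f]+pT/2 .
\]
If $(A,B)$ is controllable, Theorem~\ref{thm:gp} shows that the gap is zero for every $\eps>0$. Arbitrarily small uncertainty in the actuator gains therefore removes the whole cost of uncertainty in the plant. This jump does not conflict with the Wasserstein estimate of \cite{ppf}. That estimate uses the uniform distance over all inputs, which is infinite here.

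Now let $A=0$, $B=0$ and $\eps>0$. The prior is invariant under the change of variables $x\mapsto-x$, so every input has expected cost zero and $V_{\pi_0}=0$. Likewise $\E_{\pi_0}[J^f[0]]=0$. But $V^f\le J^f[0]$, with strict inequality near $f^+$. Hence $\E_{\pi_0}[V^f]<V_{\pi_0}$, and some assumption that breaks the symmetry of the prior is needed.

\section{Conclusions}\label{sec:concl}

Concentration of the model distribution is sufficient for averaged optimal control to recover the true value \cite{ppf}. With a fast actuator of dimension at least two, it is not necessary for near-optimal control. For the Gaussian process priors of Theorem~\ref{thm:gp}, one sequence of open-loop inputs is asymptotically optimal for almost every plant. For general priors, open-loop inputs reproduce the sampled strategies that observe the Lie relations of the actuator and stay at regular points.

These are statements about exact values, and they do not provide an algorithm. The inputs are unbounded, the dynamics have no process noise, and information is stored at very small spatial scales. It remains open how fast the gap closes under a constraint $|u|\le R$, what survives in the presence of noise, and what happens for a scalar actuator, where our parking and memory arguments fail.

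\end{document}
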